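\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip in Clustered Networks \\ via Little's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the gossip network of Buyukates, Bastopcu, and Ulukus, in which a source reaches $n$ nodes through $m$ cluster heads, each serving $k$ nodes. Updates follow independent Poisson processes, and the total rate of each sender is fixed. For suitable $m$, the average version age of a node is known to be $O(\sqrt{n})$ with disconnected clusters, $O(n^{\frac{1}{3}})$ with ring clusters, and $O(\log n)$ with fully connected clusters. We give a short, self-contained proof of these scalings that needs neither a recursion over subsets of nodes nor a coupling with first passage percolation. The version age counts the versions that are still on their way to a node, so by \emph{Little's law} it suffices to find the mean delay of one version. We compute this delay exactly for disconnected and fully connected clusters, and up to a bounded additive error for rings. The subset recursion, on which the original proof rests, is recovered as a consequence.
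\end{abstract}

\section{Introduction}

The age of information \cite{Kaul12} measures the staleness of a receiver's knowledge in units of time. When the source changes only at discrete instants, it is natural to count the changes that the receiver has missed instead. This count is the \emph{version age} \cite{Yates21, Abolhassani21}.

Reference \cite{Yates21} uses stochastic hybrid systems to express the average version age of a set of gossiping nodes through the ages of sets with one more node. Buyukates, Bastopcu, and Ulukus \cite{BBU21, BBU22} apply this recursion to networks of clusters served by cluster heads. Their main result is that the scalings $O(\sqrt{n})$, $O(n^{\frac{1}{3}})$, and $O(\log n)$ can be attained with disconnected, ring, and fully connected clusters. For rings, they unroll the recursion into a sum of products, which they approximate by a Gaussian integral. For fully connected clusters, they bound it through changes of variables and an induction, assuming that cluster heads and nodes transmit at equal rates. Reference \cite{SU24} extends the recursive method to other graphs.

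A second method is due to Maranzatto and Michelen \cite{MM24}, and is the closest to ours. By reversing time and building a coupling along Dijkstra's algorithm, they show that the age is distributed as a passage time in first passage percolation. Tail estimates for sums of exponential variables then give the order of the age on graphs of bounded degree. This covers the ring, though not its leading constant; for a complete graph on $k$ nodes, their general upper bound is only $O(k)$. Reference \cite{MU25} derives the recursion of \cite{Yates21} from the percolation identity. References \cite{SMU25} and \cite{SU26} follow individual updates to obtain bounds in probability for time-varying topologies and for rings with renewal updates, respectively.

In this work, our aim is to prove the result of \cite{BBU21} without either apparatus. We regard each version as a customer who arrives when the version is generated and leaves when the node catches up with it. The version age is then the number of customers present, and the counting argument behind Little's law \cite{Little61} reduces the problem to the mean delay of one version. This reduction can also be deduced from \cite[Thm.~2]{MM24}, but counting gives it in one equation. Each topology then takes one short step. In a disconnected cluster, the delay is exponential. In a ring, we replace the travel time along each route by its mean. In a fully connected cluster, we add up the waiting times of all nodes.

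The three scalings thus need no recursion, time reversal, or concentration inequality. The same steps give more precise estimates than those in \cite{BBU21}: the age of the cluster head enters exactly additively for every topology, and the fully connected case has an exact formula for arbitrary rates. For rings, a matching lower bound shows that the approximation in \cite{BBU21}, with its constant $\sqrt{\pi/2}$, has bounded error. Finally, we recover the subset recursion, so that all theorems and lemmas of \cite{BBU21} are covered.

\section{System Model and the Version Age}

We use the model of \cite{BBU21}. There are $m$ clusters, each with $k$ nodes and a separate cluster head, and $n=mk$. The source generates versions at rate $\lambda_e$ and transmits to each head at rate $\frac{\lambda_s}{m}$. A head transmits to each of its nodes at rate $\frac{\lambda_c}{k}$. Node $i$ transmits to another node $j$ of its own cluster at rate $\lambda_{ij}$, and we call these transmissions \emph{gossip}. All of these events form independent Poisson processes.

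A disconnected cluster has no gossip. In the other topologies, $k\geq 2$ and each node gossips at total rate $\lambda$. It sends at rate $\lambda$ to its successor in a uni-directional ring, at rate $\frac{\lambda}{2}$ in each direction in a bi-directional ring, and at rate $\frac{\lambda}{k-1}$ to every other node in a fully connected cluster. The rates $\lambda_e,\lambda_s,\lambda_c,\lambda$ are positive and fixed, and constants in asymptotic notation depend only on them.

Let $N_s(t)$ and $N_i(t)$ be the version numbers at the source and at node $i$. All version numbers start at zero. A transmission instantly replaces the receiver's number by the larger of its own and the sender's. For a nonempty set $S$ of nodes in one cluster, the version age and its limiting average are
\begin{align}
\Delta_S(t)=N_s(t)-\max_{i\in S}N_i(t), \quad \Delta_S=\lim_{t\to\infty}\E[\Delta_S(t)].
\end{align}
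We write $\Delta_i$ when $S=\{i\}$, and $\Delta_c$ for the same quantity at a cluster head.

\section{Version Age from the Delay of One Version}

In this section, we follow a single piece of news through a cluster. Suppose that only the head is \emph{informed} at time $0$, and that every transmission from an informed sender informs its receiver. Let $T_i$ be the time at which node $i$ becomes informed, and let $T_S=\min_{i\in S}T_i$. Let $X_i$ be the time of the first transmission from the head to node $i$. The $X_i$ are independent and exponential with mean $\frac{k}{\lambda_c}$, and $T_i\leq X_i$.

\begin{theorem}\label{thm_little}
For any gossip rates within a cluster and any nonempty set $S$ of its nodes, the limit $\Delta_S$ exists, and
\begin{align}\label{little}
\Delta_S=\Delta_c+\lambda_e\E[T_S], \qquad \Delta_c=m\frac{\lambda_e}{\lambda_s}.
\end{align}
\end{theorem}

\begin{Proof}
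Call a node or head informed of version $v$ if its version number is at least $v$. Since receivers keep the maximum, this property spreads exactly as described above, regardless of any other versions. Hence a version generated at time $u$ informs some node of $S$ after a delay $D(u)$ that is determined by the transmission times after $u$. This delay is the wait for the next transmission from the source to the head, followed by a time distributed as $T_S$. Its law does not depend on $u$, and its mean is $\frac{m}{\lambda_s}+\E[T_S]$.

Now $\Delta_S(t)$ is the number of generation times $u\leq t$ with $D(u)>t-u$. Generation times have rate $\lambda_e$ and are independent of the transmission times. Therefore,
\begin{align}
\E[\Delta_S(t)]=\lambda_e\int_0^t \Prob\big(D(0)>t-u\big)\,du,
\end{align}
which increases to $\lambda_e\E[D(0)]$ as $t\to\infty$. For the head, the delay consists of the first wait alone, which gives $\Delta_c$.
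\end{Proof}

It remains to evaluate $\E[T_i]$ for each topology.\footnote{Any other fixed initial state, with no receiver ahead of the source, adds at most $\Delta_S(0)\Prob(D(0)>t)\to0$ to $\E[\Delta_S(t)]$. Also, (\ref{little}) involves only $m$ and the cluster containing $S$. Thus, if the desired $m$ does not divide $n$, the scalings below hold with clusters of sizes $\lfloor n/m\rfloor$ and $\lceil n/m\rceil$.}

\subsection{Version Age in Disconnected Clusters}

Without gossip, $T_i=X_i$, and (\ref{little}) reads
\begin{align}\label{age_disc}
\Delta_i=m\frac{\lambda_e}{\lambda_s}+k\frac{\lambda_e}{\lambda_c}.
\end{align}

\begin{theorem}\label{thm_disc}
With $m=\Theta(\sqrt{n})$ disconnected clusters, every node has $\Delta_i=O(\sqrt{n})$.
\end{theorem}

Theorem~\ref{thm_disc}, which is \cite[Thm.~2]{BBU21}, holds because both terms of (\ref{age_disc}) are then of order $\sqrt{n}$. No choice of $m$ gives a smaller order, since $\max\{m,k\}\geq\sqrt{n}$.

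\subsection{Version Age in Ring Clusters}

The news can reach node $i$ by entering the ring at any node and traveling from there. The arguments in \cite{MM24, SU26} fix a window of entry points around $i$ and control the fluctuations of the travel time. We allow all entry points and use only mean travel times. Bounding the mean of a minimum by the minimum of the means is a classical device for passage times; see \cite{BK93} for more general comparisons.

\begin{lemma}\label{lem_upper}
In a uni-directional or bi-directional ring cluster,
\begin{align}\label{ring_upper}
\E[T_i]\leq\sqrt{\frac{\pi k}{2\lambda\lambda_c}}+\frac{1}{\lambda}+\frac{1}{\lambda_c}.
\end{align}
\end{lemma}

\begin{Proof}
Label the nodes $j=0,\ldots,k-1$ in order of their hop distance to $i$. A shortest path from $j$ to $i$ has $j$ links of rate $\lambda$ in the uni-directional ring, and $\lceil j/2\rceil$ links of rate $\frac{\lambda}{2}$ in the bi-directional ring. In both cases, crossing it takes mean time at most $\frac{j+1}{\lambda}$. Node $j$ is informed by time $X_j$, and the gossip is independent of $X=(X_0,\ldots,X_{k-1})$. Thus $\E[T_i\,|\,X]\leq X_j+\frac{j+1}{\lambda}$ for every $j$, and so
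\begin{align}
\E[T_i]\leq\frac{1}{\lambda}+\E[Y], \qquad Y=\min_j\Big(X_j+\frac{j}{\lambda}\Big).
\end{align}
Writing $x^+=\max\{x,0\}$, independence of the $X_j$ gives
\begin{align}
\Prob(Y>t)=\exp\bigg(-\frac{\lambda_c}{k}\sum_{j=0}^{k-1}\Big(t-\frac{j}{\lambda}\Big)^+\bigg).
\end{align}
For $t\leq\frac{k}{\lambda}$, the sum is at least $\int_0^k(t-\frac{x}{\lambda})^+dx=\frac{\lambda t^2}{2}$. For larger $t$, it is at least $k(t-\frac{k}{\lambda})$. Hence,
\begin{align}
\E[Y]\leq\int_0^\infty e^{-\frac{\lambda\lambda_c}{2k}t^2}dt+\int_0^\infty e^{-\lambda_c t}dt,
\end{align}
and these integrals are the first and last terms of (\ref{ring_upper}).
\end{Proof}

\begin{theorem}\label{thm_ring}
With $m=\Theta(n^{\frac{1}{3}})$ ring clusters of either type, every node has $\Delta_i=O(n^{\frac{1}{3}})$.
\end{theorem}

Theorem~\ref{thm_ring}, which is \cite[Thm.~3]{BBU21}, holds because (\ref{little}) and (\ref{ring_upper}) give $\Delta_i=O(m+\sqrt{k})$, and $k=\Theta(n^{\frac{2}{3}})$.

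Although Theorem~\ref{thm_ring} does not require it, we next show that Lemma~\ref{lem_upper} is tight up to an additive constant. This time we condition on the gossip, as was done for content updates in mobile networks in \cite{ICM09}.

\begin{lemma}\label{lem_lower}
In a uni-directional or bi-directional ring cluster,
\begin{align}\label{ring_lower}
\E[T_i]\geq\sqrt{\frac{\pi k}{2\lambda\lambda_c}}-\frac{1}{\lambda}.
\end{align}
\end{lemma}

\begin{Proof}
Fix $t$. For $0\leq u\leq t$, let $B_i(u)$ be the set of nodes, including $i$, from which gossip alone would carry the news to $i$ during $(t-u,t]$. News spreading by gossip from one node covers an arc, which gains nodes at rate $\lambda$ until it fills the ring. So each node belongs on average to at most $1+\lambda u$ of the $k$ sets $B_i(u)$. These sets have equal mean size by rotational symmetry, and thus $\E|B_i(u)|\leq1+\lambda u$.

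We have $T_i>t$ exactly when there is no $u$ such that the head transmits to a node of $B_i(u)$ at time $t-u$. Given the gossip, the number of such transmissions is Poisson with mean $A=\frac{\lambda_c}{k}\int_0^t|B_i(u)|\,du$. By Jensen's inequality,
\begin{align}
\Prob(T_i>t)=\E[e^{-A}]&\geq e^{-\frac{\lambda_c}{k}\left(t+\frac{\lambda t^2}{2}\right)}\nonumber\\
&\geq e^{-\frac{\lambda\lambda_c}{2k}\left(t+\frac{1}{\lambda}\right)^2}.
\end{align}
Integrating over $t\geq0$ gives the Gaussian integral of Lemma~\ref{lem_upper} without its part over $[0,\frac{1}{\lambda}]$. That part is at most $\frac{1}{\lambda}$.
\end{Proof}

Together, the two lemmas and (\ref{little}) give, for all $m$ and $k$,
\begin{align}\label{age_ring}
-\frac{\lambda_e}{\lambda}\leq\Delta_i-m\frac{\lambda_e}{\lambda_s}-\lambda_e\sqrt{\frac{\pi k}{2\lambda\lambda_c}}\leq\frac{\lambda_e}{\lambda}+\frac{\lambda_e}{\lambda_c}.
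\end{align}
This is the ring approximation of \cite{BBU21} with an explicit error. Since $\max\{m,\sqrt{k}\}\geq n^{\frac{1}{3}}$, the order in Theorem~\ref{thm_ring} is the best possible over all $m$.

In the single ring of \cite{Yates21}, the source itself acts as the head, with $k=n$ and $\lambda_c=\lambda$. The first wait in the proof of Theorem~\ref{thm_little} is then absent. We obtain $\Delta_i=\frac{\lambda_e}{\lambda}\sqrt{\pi n/2}+O(1)$, which implies \cite[Lemma~2]{BBU21}.

\subsection{Version Age in Fully Connected Clusters}

We divide time into stages according to the number of informed nodes, as in Janson's analysis of the complete graph \cite{Janson99}; see also \cite{SMU25}.

\begin{lemma}\label{lem_full}
In a fully connected cluster,
\begin{align}\label{full_exact}
\E[T_i]=\sum_{j=0}^{k-1}\frac{1}{\lambda_c+\frac{k}{k-1}\,j\lambda}.
\end{align}
\end{lemma}

\begin{Proof}
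While exactly $j$ nodes are informed, each of the other $k-j$ nodes becomes informed at rate $r_j=\frac{\lambda_c}{k}+\frac{j\lambda}{k-1}$. This stage has mean length $\frac{1}{(k-j)r_j}$, and $k-j$ nodes wait through it. It therefore contributes $\frac{1}{r_j}$ to the mean total waiting time of all nodes. By symmetry, that total is $k\E[T_i]$.
\end{Proof}

Let $H_k=\sum_{j=1}^k\frac{1}{j}$. The sum in (\ref{full_exact}) is at most $\frac{1}{\lambda_c}+\frac{H_{k-1}}{\lambda}$, and it is at least $\frac{k-1}{k}\int_0^k\frac{dx}{\lambda_c+\lambda x}$. Both bounds equal $\frac{1}{\lambda}\log k+O(1)$, so that
\begin{align}\label{age_full}
\Delta_i=m\frac{\lambda_e}{\lambda_s}+\frac{\lambda_e}{\lambda}\log k+O(1).
\end{align}

\begin{theorem}\label{thm_full}
With $m=O(\log n)$ fully connected clusters, every node has $\Delta_i=O(\log n)$.
\end{theorem}

Theorem~\ref{thm_full}, which is \cite[Thm.~4]{BBU21}, is immediate from (\ref{age_full}) and needs no relation between $\lambda_c$ and $\lambda$. Its order is the best possible, since $m+\log k\geq\log n$.

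When $\lambda_c=\lambda$, the term $j=0$ of (\ref{full_exact}) is $\frac{1}{\lambda}$, and every other term lies between $\frac{k-1}{k}\frac{1}{(j+1)\lambda}$ and $\frac{1}{(j+1)\lambda}$. Thus,
\begin{align}
\frac{\lambda_e}{\lambda}\left(\frac{k-1}{k}H_k+\frac{1}{k}\right)\leq\Delta_i-\Delta_c\leq\frac{\lambda_e}{\lambda}H_k.
\end{align}
This implies \cite[Lemma~3]{BBU21}, whose lower bound has $H_{k-1}$ in place of $H_k$ and a coefficient smaller than one on $\Delta_c$.

\subsection{Version Age of Subsets of a Cluster}

The scalings are now proved. For completeness, we derive the recursion of \cite[Thm.~1]{BBU21}, which is the clustered form of \cite[Thm.~1]{Yates21}. It expresses the fact that exactly one transmission is the first to bring the news into a set. Let $\lambda_c(S)=|S|\frac{\lambda_c}{k}$ and $\lambda_i(S)=\sum_{j\in S}\lambda_{ij}$. Sums over $i\notin S$ range over the other nodes of the cluster.

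\begin{theorem}\label{thm_rec}
For any gossip rates within a cluster and any nonempty set $S$ of its nodes,
\begin{align}\label{recursion}
\Delta_S=\frac{\lambda_e+\lambda_c(S)\Delta_c+\sum_{i\notin S}\lambda_i(S)\Delta_{S\cup\{i\}}}{\lambda_c(S)+\sum_{i\notin S}\lambda_i(S)}.
\end{align}
\end{theorem}

\begin{Proof}
Almost surely, exactly one transmission in $(0,T_S]$ goes from an informed sender into $S$. Within this interval, the head is informed throughout, a node $i\notin S$ is informed during $(T_{S\cup\{i\}},T_S]$, and no node of $S$ is informed before the end. Both $T_S$ and $T_{S\cup\{i\}}$ are stopping times of the transmission processes with finite mean. By Wald's identity, a link of rate $\mu$ makes on average $\mu\E[\tau]$ transmissions up to such a time $\tau$. Hence,
\begin{align}\label{balance}
1=\lambda_c(S)\E[T_S]+\sum_{i\notin S}\lambda_i(S)\,\E\big[T_S-T_{S\cup\{i\}}\big].
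\end{align}
Multiplying by $\lambda_e$ and substituting (\ref{little}) gives (\ref{recursion}).
\end{Proof}

In either ring, let $x_j=\E[T_S]$ for an arc $S$ of $j$ nodes. Then $x_k=\frac{1}{\lambda_c}$, and for $j<k$, (\ref{balance}) becomes
\begin{align}\label{arcs}
1=j\frac{\lambda_c}{k}x_j+\lambda(x_j-x_{j+1}).
\end{align}
These equations determine $x_1$. As observed in \cite[Lemma~1]{BBU21}, the two types of ring therefore have exactly the same average version age.

\section{Numerical Results}

In this section, we evaluate the formulas at two of the operating points of \cite{BBU21}, both with $n=120$ and $\lambda_e=\lambda=1$.

First, let $\lambda_s=\lambda_c=10$, with fully connected clusters. Then (\ref{little}) and (\ref{full_exact}) give ages of about $1.726$, $1.711$, and $1.738$ for $k=15$, $20$, and $24$. This is consistent with the optimal cluster size $k=20$ reported in \cite{BBU21}.

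Second, let $\lambda_s=\lambda_c=1$, with ring clusters of size $k=30$, the optimum reported there for these rates. The bounds in (\ref{age_ring}) place the age between $9.86$ and $12.87$, while solving (\ref{arcs}) gives about $10.22$. The width of this interval stays equal to $3$ as the network grows.

\end{document}
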